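# What Writes Buy in Memory-friendly Incremental Gradient Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

A memory-friendly incremental gradient method scans its data sequentially and avoids WRITE operations. We determine what it loses by avoiding them. Consider a strongly convex average of $N$ smooth components with condition number $\kappa$, and a memory that holds $\mathcal O(1)$ components. Writing gradients to disk, in any quantity, leaves the worst-case number of passes at order $\sqrt\kappa$. Writing copies of $W\le N$ components reduces it to $\tilde\Theta(1+\sqrt\kappa/W^{1/4})$, and to $\tilde\Theta(1+\sqrt{\kappa/W})$ if the components are convex. The lower bounds hold for randomized algorithms, without a linear-span restriction, on quadratics of polynomial dimension. They also give the tight bound $\Omega(N^{3/4}\sqrt\kappa\log(1/\epsilon))$ for random access to individually smooth non-convex components.

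## 1 Introduction

We study the problem

$$\min_{w\in\mathbb R^d}F(w)=\frac1N\sum_{i=1}^N f_i(w),\tag{1}$$

where $F$ is strongly convex and the $f_i$ are smooth but need not be convex. Each $f_i$ is a record in a file that is too large for main memory.

[Xie et al., 2018] classify Incremental Gradient (IG) methods by whether they access this file sequentially and whether they write to disk. Their Snapshot-based Incremental Gradient method (SIG) reads cyclically and writes nothing. The Incremental Aggregated Gradient method (IAG) [Blatt et al., 2007] also reads cyclically, but rewrites a table of $N$ gradients in every pass. Their measurements show that WRITEs are much more expensive than READs.

An expensive operation can still be worth using if it saves enough cheap ones. We therefore ask: *how many READs can a sequential method save with a given number of WRITEs?* Oracle complexity does not answer this, because it charges nothing for storage or for jumping between records. Our contributions are as follows.

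- We prove that a sequential method that writes $W$ records and holds $M$ records in memory needs $\Omega(\sqrt\kappa\,(W+M)^{-\alpha}\log(1/\epsilon))$ passes. Here $\alpha=1/4$ in general and $\alpha=1/2$ for convex components. The method may store any number of gradients for free. This is our main result.
- We match the bound up to logarithmic factors with a randomized variant of SIG. It writes a sample once, reads only sequentially, and stores $\mathcal O(1)$ vectors.
- We deduce tight lower bounds for random access on quadratics, and the optimal number of passes when all WRITEs go to the file being scanned.

**Table 1:** Optimal number of passes, up to logarithmic factors, with two records in memory. The last row assumes $N\ge\kappa^{2/5}$.

| What may be written | General components | Convex components |
|---|---|---|
| Nothing (as in SIG) | $\sqrt\kappa$ | $\sqrt\kappa$ |
| Any number of gradients (as in IAG) | $\sqrt\kappa$ | $\sqrt\kappa$ |
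| $1\le W\le N/8$ records, to a second file | $1+\sqrt\kappa/W^{1/4}$ | $1+\sqrt{\kappa/W}$ |
| Any number of records, to the scanned file | $\kappa^{2/5}$ | $\kappa^{1/3}$ |

## 2 Assumptions and Notations

We use the assumptions of [Xie et al., 2018].

**Assumption 1.** *Every $\nabla f_i$ is $L$-Lipschitz.*

**Assumption 2.** *$F$ is $\mu$-strongly convex.*

Let $\kappa=L/\mu$ and let $w^*$ minimize $F$. In the *general case* we assume nothing more and set $\alpha=1/4$. In the *convex case* every $f_i$ is also convex and we set $\alpha=1/2$. Norms are Euclidean or operator norms.

An algorithm is *$\epsilon$-accurate* if, on every instance, it returns $\hat w$ with $\|\hat w-w^*\|^2\le\epsilon\|w^*\|^2$ with probability at least $2/3$. We assume $\epsilon\le1/2$.

## 3 Preliminary

### 3.1 Data Accessing Model

The input file holds $f_1,\dots,f_N$ in an arbitrary order and is scanned cyclically. One scan is a *pass*.

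- A READ brings a record into main memory, which holds $M\ge1$ records.
- A *query* returns the value and gradient, at any point, of a record in memory.
- A WRITE copies a record from memory to any cell of a scratch file. At most $W$ WRITEs are allowed in total.

We put $K=W+M$. As in the external memory model of [Aggarwal and Vitter, 1988], records are indivisible: they can be copied and queried, but not merged. In the lower bounds, the scratch file may be read in any order, and vectors and scalars may be stored without limit.

### 3.2 Related Work

**Random access.** For convex components, [Woodworth and Srebro, 2016] prove the randomized lower bound $\Omega(\sqrt{N\kappa}\log(1/\epsilon))$ using non-quadratic functions. [Lan and Zhou, 2018] use quadratics but restrict the algorithm.

For non-convex components, $\tilde{\mathcal O}(N+N^{3/4}\sqrt\kappa)$ gradients suffice [Shalev-Shwartz, 2016, Allen-Zhu, 2018]. The lower bounds of this order in [Zhou and Gu, 2019, Xie et al., 2019] are for linear-span methods under *average* smoothness, so they do not apply under Assumption 1. [Peng et al., 2026] close the corresponding gap for non-convex and Polyak–Łojasiewicz objectives.

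**Restricted access.** Block minimization [Yu et al., 2010] is a practical method for data on disk. The two-machine argument of [Arjevani and Shamir, 2015] is the origin of the $\sqrt\kappa$ barrier. The closest lower bound we know is that of [Lee et al., 2017]. It gives about $\sqrt{\kappa/n}$ communication rounds for a restricted class of methods when convex components are assigned at random, $n$ per machine. In our setting the algorithm is unrestricted, it chooses adaptively which records to keep, and the components may be non-convex.

**Sample reuse.** [Jin et al., 2025] show that one random sample can serve many proximal subproblems if each is solved accurately and then perturbed. Our algorithm uses their idea, and in the convex case its trade-off is theirs up to logarithmic factors. We give a self-contained version that also covers the general case.

## 4 Copy-based SIG Algorithm

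SIG alternates a full gradient computation with a variance-reduced scan of the input. Copy-based SIG (C-SIG) runs the second scan over a short written sample instead. It does so inside an accelerated proximal point method [Frostig et al., 2015, Lin et al., 2015]. Set

$$m=\big\lceil\log_2\big(120\,\kappa^{3/2}\sqrt d\,\log(10\kappa/\epsilon)\big)\big\rceil,\qquad q=\lfloor (K-1)/m\rfloor .$$

If $q<256$, we run the accelerated full gradient method [Nesterov, 2013] and write nothing. Otherwise, put

$$\rho=\max\{\mu,\ L(256/q)^{2\alpha}\},\qquad \tau=\sqrt{\mu/\rho},\qquad S=\lceil 2\tau^{-1}\log(10\kappa/\epsilon)\rceil .$$

Let $V=L^2/\rho$ in the general case and $V=L$ in the convex case, and let $\eta=1/(32V)$. Then $\rho\le L\le V$ and $q\ge256V/\rho$. Finally, define $\sigma(y)=\|\nabla F(y)\|/(8L\sqrt d)$.

**Algorithm 1: C-SIG**

1. Draw independent uniform indices $i(k,j)$ for $1\le k\le m$ and $0\le j<q$. In one pass, copy these records to consecutive scratch cells, ordered by $(k,j)$. Up to $M-1$ of them stay in memory instead.
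2. Set $x_0=z_0=0$. For $s=0,\dots,S-1$:
   - Set $y=(x_s+\tau z_s)/(1+\tau)$ and $\tilde w_0=y$.
   - For $k=1,\dots,m$, set $w_0=\tilde w_{k-1}$ and compute $\nabla F(w_0)$ in one pass. For $j=0,\dots,q-1$, with $i=i(k,j)$, take the step
   $$w_{j+1}=w_j-\eta\big(\nabla f_i(w_j)-\nabla f_i(w_0)+\nabla F(w_0)+\rho(w_j-y)\big).$$
   Then set $\tilde w_k=\frac1q\sum_{j<q}w_j$.
   - Draw $x_{s+1}\sim\mathcal N(\tilde w_m,\sigma(y)^2I)$.
   - Set $z_{s+1}=\big(z_s+\tau x_{s+1}+(x_{s+1}-y)/\tau\big)/(1+\tau)$.
3. Return $z_S$.

After Step 1, the algorithm only reads, and it reads both files cyclically. The Gaussian perturbation keeps later iterates nearly independent of the sample.

## 5 Convergence Analysis

Let $p(y)=\arg\min_w\{F(w)+\frac\rho2\|w-y\|^2\}$. We need two lemmas, which are proved in Appendix A.

**Lemma 1.** *If $y$ is independent of the sample, then $\mathbb E\big[\|\tilde w_m-p(y)\|^2\mid y\big]\le4^{-m}\|\nabla F(y)\|^2/\rho^2$.*

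**Lemma 2.** *In the ideal process obtained by replacing $\tilde w_m$ with $p(y)$, we have $\mathbb E\|z_S-w^*\|^2\le2\kappa(1+\tau)^{-S}\|w^*\|^2$.*

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and $K\le N$. Then C-SIG is $\epsilon$-accurate, stores $\mathcal O(1)$ vectors, performs at most $W$ WRITEs, and makes*

$$\mathcal O\Big(m\big(1+\sqrt\kappa\,(m/K)^{\alpha}\big)\log(\kappa/\epsilon)\Big)$$

*passes. It performs at most $2N$ READs per pass, including those from the scratch file.*

*Proof.* If $q<256$, then $K\le256m$, and the claim follows from the rate of the accelerated gradient method. Otherwise there are $1+mS$ passes and $q\ge K/(2m)$, which gives the stated counts.

By Lemma 2 and Markov's inequality, the ideal process fails with probability at most $1/5$. Couple it to the real process by a maximal coupling at each step, for as long as the two agree. From a common state, the next iterates differ with probability at most $\|\tilde w_m-p(y)\|/(2\sigma(y))$. If $\sigma(y)=0$, both equal $y$.

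The ideal process is independent of the sample. We may therefore apply Lemma 1 at its states. The probability that the first disagreement occurs at a given step is then at most $4\kappa\sqrt d\,2^{-m}$. Since $S\le3\sqrt\kappa\log(10\kappa/\epsilon)$, the processes ever disagree with probability at most $1/10$. Finally, $1/5+1/10<1/3$. □

## 6 Lower Bound

Let $N$ be even and cut the input into two halves. Call an algorithm *$K$-restricted* if it divides its run into phases so that, in each phase, all but at most $K$ of the records it queries lie in one half. The half, the exceptional records and the end of the phase may all be chosen adaptively.

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Let $1\le K\le N/4$, $\kappa\ge CK^{2\alpha}$ and $\epsilon\le\kappa^{-8}$. Let $d\ge(NQ\kappa/\epsilon)^C$ be a multiple of $4K$. Every $\epsilon$-accurate $K$-restricted algorithm with at most $Q$ queries and $T$ phases satisfies*

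$$T\ge c\,\frac{\sqrt\kappa}{K^{\alpha}}\log\frac1\epsilon .$$

*This holds even if the algorithm is required to be accurate only on quadratics.*

**Corollary 1.** *Keep the conditions of Theorem 2 on $\epsilon$ and $d$.*

*(a) If $K=W+M\le N/4$ and $\kappa\ge CK^{2\alpha}$, a sequential algorithm needs $\Omega(\sqrt\kappa\,K^{-\alpha}\log(1/\epsilon))$ passes.*

*(b) If $M\le N/8$ and $\kappa\ge CN^{2\alpha}$, an algorithm needs $\Omega(N^{1-\alpha}\sqrt\kappa\log(1/\epsilon))$ READs, even with random access and unlimited WRITEs.*

*Proof.* For (a), make each half-pass a phase. A record of the other half can be queried only if it has been written or was in memory when the phase began. For (b), end a phase after every $\lfloor N/8\rfloor$ READs and apply Theorem 2 with $K=\lfloor N/4\rfloor$. □

**Remark 1.** *The number of queries made by C-SIG depends only polylogarithmically on $d$. So both theorems apply in a dimension polynomial in $N\kappa/\epsilon$, where they differ by a factor $\mathcal O(\log^{1+\alpha}(N\kappa/\epsilon))$. In the range of Corollary 1(a), the optimal number $R$ of READs satisfies, up to logarithmic factors,*

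$$R^4(W+M)\asymp N^4\kappa^2\ \ \text{(general case)},\qquad R^2(W+M)\asymp N^2\kappa\ \ \text{(convex case)}.$$

*Thus a record written once to disk is worth about as much as a record of main memory.*

**Remark 2.** *Some limit on $Q$ in terms of $d$ is necessary. With free vector storage, $N(d+1)$ queries recover every quadratic component in one pass.*

### 6.1 Hard Instances

Fix a unit vector $b$. Both instances have the form

$$f_i(w)=\frac\mu\gamma\Big(\frac12w^\top A_iw-b^\top w\Big),\qquad A=\frac1N\sum_iA_i,\qquad w^*=A^{-1}b.$$

Each is built from independent random matrices $Z_1,\dots,Z_G$.

Call a set of records *admissible* if it consists of one half and a set $J$ of at most $K$ records from the other half. We specify a unit vector $a\in\mathbb R^G$ and, for every admissible set, a *hidden vector* $h\in\mathbb R^G$ with

$$\langle h,a\rangle=\|h\|^2\in[1/21,\,1].\tag{2}$$

The vector $a$ describes the combination of the $Z_l$ that occurs in $A$. The vector $h$ is a part of it that the admissible records do not see.

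**General case.** Let $\gamma=8\sqrt K/\kappa$ and $G=N+2$. The $Z_l$ are symmetric Gaussian (GOE) matrices, with entry variances $1/d$ off the diagonal and $2/d$ on it. Write $Z(v)=\sum_lv_lZ_l$.

Name the standard basis of $\mathbb R^G$ as $a,u_*,u_1,\dots,u_N$, and let $\bar u=\frac1N\sum_iu_i$. Let $\theta_i=1$ on the first half and $\theta_i=-1$ on the second. Define

$$v_i=a+\sqrt K\,(\theta_iu_*+u_i-\bar u),\qquad A_i=(2+2\gamma)I-Z(v_i).$$

Then $\|v_i\|^2\le3K$ and $A=(2+2\gamma)I-Z(a)$.

For an admissible set containing the half of sign $\theta$, put

$$\tilde h=a-\frac{\theta u_*+2\sum_{j\in J}u_j}{\sqrt K\,(1-2|J|/N)},\qquad h=\tilde h/\|\tilde h\|^2 .$$

Every record $i$ of this set satisfies $\theta\theta_i+2\cdot\mathbf 1[i\in J]=1$, and hence $\langle h,v_i\rangle=0$. Moreover, $\|\tilde h\|^2\le1+4(1+4K)/K\le21$, which gives (2).

**Convex case.** Let $\gamma=41K/\kappa$ and $G=4K$. Split a $d\times d$ matrix $B$ with independent $\mathcal N(0,1/d)$ entries into $G$ equal row blocks $B_l$, and let $Z_l=B_l^\top B_l$.

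Form $2K$ disjoint groups of $n_0=\lfloor N/G\rfloor$ records in each half. A record in group $l$ has $A_i=2\gamma I+(N/n_0)Z_l$, and a record in no group has $A_i=2\gamma I$. Thus $A=2\gamma I+\sum_lZ_l$.

Let $a=-G^{-1/2}(1,\dots,1)$. An admissible set misses at least $K$ groups. Let $h$ be the restriction of $a$ to $K$ of these groups. Then (2) holds with the value $1/4$.

In both cases $1/\kappa\le\gamma\le1/4$ when $C$ is large.

### 6.2 What the Queries Reveal

On the span of the queries, $A$ is nearly a combination of an isometry $\Gamma$ and its transpose. The next lemma states this. It also shows that a fixed fraction of what $\Gamma$ produces in a phase is missed by that phase.

Put $n=T(Q+2)$ and $\zeta=C_1(Nn)^2/\sqrt d$, where $C_1$ is a large absolute constant. We write $X\approx Y$ when $\|X-Y\|=\mathcal O(\zeta)$.

**Lemma 3.** *Suppose $\zeta\le\gamma$. With probability at least $0.9$, the instance satisfies Assumptions 1 and 2 and $\gamma I\preceq A\preceq6I$, and there exist orthogonal projections $0=P_0\preceq P_1\preceq\dots\preceq P_T=P$, matrices $\Gamma,\Gamma'_1,\dots,\Gamma'_T$, a matrix $0\preceq\Pi\preceq2I$ and numbers $\beta_t\in[1/21,1]$ such that, for every $t$:*

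*(a) $P_1b=b$, $\;P\hat w=\hat w$, $\;\Gamma^\top b=0$, $\;\Pi b\in\{0,b\}$ and $P_t\Gamma(I-P_t)=0$;*

*(b) $\Gamma^\top\Gamma\approx P$, $\;\Gamma^\top\Gamma'_t\approx\beta_tP$, $\;\Gamma_t'^\top\Gamma'_t\approx\beta_tP$ and $\Pi\Gamma\approx\Gamma$;*

*(c) $P_t\Gamma'_t(P_t-P_{t-1})\approx0$;*

*(d) $AP\approx\big((1+2\gamma)I+\Pi-\Gamma-\Gamma^\top\big)P$.*

Appendix B proves the lemma by conditioning Gaussian and Wishart matrices on adaptive queries, as in [Simchowitz et al., 2018, Braverman et al., 2020].

### 6.3 Proof of Theorem 2

We may assume $T\le\kappa/\epsilon$. The condition on $d$ then gives $\zeta\le\sqrt\epsilon\le\kappa^{-4}$. With positive probability, the event of Lemma 3 holds and the algorithm succeeds. Fix such an outcome and let $x=\hat w$. Since $\|w^*\|\le1/\gamma$,

$$\|x\|\le2/\gamma,\qquad\|Ax-b\|\le6\sqrt\epsilon/\gamma.\tag{3}$$

First, we turn the linear system into a one-step recursion. Let $\lambda\in[1/2,1)$ solve $\lambda+1/\lambda=2+2\gamma$. Since $(1-\lambda)^2=2\gamma\lambda$, we have $\sqrt\gamma\le1-\lambda\le\sqrt{2\gamma}$. Put $D=(1/\lambda-1)I+\Pi$. By (b), $D\Gamma\approx\Gamma/\lambda$. Using (b) again and then (d),

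$$(I-\lambda\Gamma^\top)D(I-\lambda\Gamma)P\approx(D+\lambda I-\Gamma-\Gamma^\top)P\approx AP.\tag{4}$$

The inverses of $I-\lambda\Gamma^\top$ and $D$ both have norm $\mathcal O(1/\sqrt\gamma)$. By (a), the first fixes $b$. The second maps $b$ to $c_0b$, where $c_0\in\{\lambda,\lambda/(1-\lambda)\}$, so $c_0\ge1/2$. Applying (4) to $x$ and using (3), we obtain

$$x=c_0b+\lambda\Gamma x+\xi,\qquad\|\xi\|=\mathcal O(\sqrt\epsilon/\gamma^2).\tag{5}$$

Next, we track the mass of $x$ that lies beyond phase $t$, namely $r_t=\|(I-P_t)x\|^2$. We have $r_T=0$. When $C$ is large, $\|\xi\|\le1/4$, so (5) gives $r_0\ge\langle x,b\rangle^2\ge1/16$.

Let $\Delta=\sqrt\epsilon/\gamma^3$. For $t\ge1$, define the test vector

$$\psi=\Gamma(I-P_t)x+\Gamma'_t(P_t-P_{t-1})x .$$

By (a) and (c), $\|P_t\psi\|=\mathcal O(\zeta/\gamma)$. By (b), both $\|\psi\|^2$ and $\langle\psi,\Gamma x\rangle$ equal $r_t+\beta_t(r_{t-1}-r_t)+\mathcal O(\Delta)$. Therefore

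$$\|(I-P_t)\Gamma x\|^2\ge2\langle\psi,(I-P_t)\Gamma x\rangle-\|\psi\|^2\ge r_t+\beta_t(r_{t-1}-r_t)-\mathcal O(\Delta).\tag{6}$$

Now apply $I-P_t$ to (5). This removes $b$, and (6) gives

$$r_t\ge\lambda^2\big(r_t+\beta_t(r_{t-1}-r_t)\big)-\mathcal O(\Delta).$$

Since $\lambda^{-2}-1\le9\sqrt\gamma$ and $\beta_t\ge1/21$, it follows that

$$r_{t-1}\le(1+200\sqrt\gamma)\,r_t+\mathcal O(\Delta).\tag{7}$$

Finally, iterate (7) backwards from $r_T=0$. Using $1/\gamma\le\kappa\le\epsilon^{-1/8}$, we get

$$\frac1{16}\le r_0\le\mathcal O(\Delta/\sqrt\gamma)\,e^{200T\sqrt\gamma}\le\mathcal O(\epsilon^{1/16})\,e^{200T\sqrt\gamma}.$$

For large $C$, this forces $T=\Omega(\gamma^{-1/2}\log(1/\epsilon))$. In both cases $\gamma^{-1/2}=\Theta(\sqrt\kappa/K^\alpha)$. □

## 7 Variant with a Single File

Suppose now that there is no scratch file. The input is followed by $N$ blank cells. One head scans all cells cyclically and may overwrite the cell under it as often as it likes. Memory holds two records.

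**Corollary 2.** *Let $\kappa\le N^{2+2\alpha}$, and keep the conditions of Theorem 2 on $\epsilon$ and $d$. Up to factors polylogarithmic in $d\kappa/\epsilon$, the optimal number of passes is $\kappa^{1/(2+2\alpha)}$. This is $\kappa^{2/5}$ in the general case and $\kappa^{1/3}$ in the convex case.*

*Proof.* Let $T_0=\lceil\kappa^{1/(2+2\alpha)}\rceil\le N$. Use at most $T_0$ passes to carry sampled records to the blank cells, one per pass. Then run Step 2 of C-SIG with $K=T_0$. By Theorem 1, the total is $\tilde{\mathcal O}(T_0+\sqrt\kappa/T_0^\alpha)=\tilde{\mathcal O}(T_0)$ passes.

For the lower bound, cut the cycle into two arcs: the first half of the input, and everything else. In $T$ passes, at most $4T$ records are carried from one arc to the other. The algorithm is thus $4T$-restricted with $2T$ phases. If $T$ is below a small constant multiple of $T_0$, Theorem 2 applies with $K=4T$, after discarding fewer than $4K$ coordinates to meet the divisibility condition. It gives $T^{1+\alpha}=\Omega(\sqrt\kappa)$. Hence $T=\Omega(T_0)$ in all cases. □

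## 8 Discussion

The two kinds of WRITE behave differently. A gradient table cannot improve the worst-case order of the number of passes, which supports the decision of [Xie et al., 2018] to do without one. Copies of records improve it polynomially, at the rate given in Remark 1.

Three limitations remain. Our bounds differ by logarithmic factors, and we do not know whether the dependence on $\log d$ in Theorem 1 can be removed. The lower bounds concern the worst order of the input. They also use indivisible records with high-rank Hessians, so they do not cover records consisting of a single example for a linear predictor, where one gradient can reveal the whole record.

## References

[Aggarwal and Vitter, 1988] Aggarwal, A. and Vitter, J. S. The input/output complexity of sorting and related problems. *Communications of the ACM*.

[Allen-Zhu, 2018] Allen-Zhu, Z. Katyusha X: Practical momentum method for stochastic sum-of-nonconvex optimization. *ICML*.

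[Arjevani and Shamir, 2015] Arjevani, Y. and Shamir, O. Communication complexity of distributed convex learning and optimization. *NIPS*.

[Blatt et al., 2007] Blatt, D., Hero, A. O., and Gauchman, H. A convergent incremental gradient method with a constant step size. *SIAM Journal on Optimization*.

[Braverman et al., 2020] Braverman, M., Hazan, E., Simchowitz, M., and Woodworth, B. The gradient complexity of linear regression. *COLT*.

[Carmon et al., 2022] Carmon, Y., Jambulapati, A., Jin, Y., and Sidford, A. RECAPP: Crafting a more efficient Catalyst for convex optimization. *arXiv:2206.08627*.

[Davidson and Szarek, 2001] Davidson, K. R. and Szarek, S. J. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, volume 1.

[Frostig et al., 2015] Frostig, R., Ge, R., Kakade, S., and Sidford, A. Un-regularizing: Approximate proximal point and faster stochastic algorithms for empirical risk minimization. *ICML*.

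[Jin et al., 2025] Jin, Y., Karmarkar, I., Sidford, A., and Wang, J. Reusing samples in variance reduction. *arXiv preprint*.

[Johnson and Zhang, 2013] Johnson, R. and Zhang, T. Accelerating stochastic gradient descent using predictive variance reduction. *NIPS*.

[Lan and Zhou, 2018] Lan, G. and Zhou, Y. An optimal randomized incremental gradient method. *Mathematical Programming*.

[Lee et al., 2017] Lee, J. D., Lin, Q., Ma, T., and Yang, T. Distributed stochastic variance reduced gradient methods by sampling extra data with replacement. *JMLR*. See also *arXiv:1507.07595*.

[Lin et al., 2015] Lin, H., Mairal, J., and Harchaoui, Z. A universal catalyst for first-order optimization. *NIPS*.

[Nesterov, 2013] Nesterov, Y. *Introductory Lectures on Convex Optimization*. Springer.

[Peng et al., 2026] Peng, Y., Tang, Z., and Jia, W. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. *arXiv:2609.00045*.

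[Shalev-Shwartz, 2016] Shalev-Shwartz, S. SDCA without duality, regularization, and individual convexity. *ICML*.

[Simchowitz et al., 2018] Simchowitz, M., El Alaoui, A., and Recht, B. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*.

[Woodworth and Srebro, 2016] Woodworth, B. and Srebro, N. Tight complexity bounds for optimizing composite objectives. *NIPS*.

[Xie et al., 2018] Xie, J., Qian, H., Shen, Z., and Zhang, C. Towards memory-friendly deterministic incremental gradient method. *AISTATS*.

[Xie et al., 2019] Xie, G., Luo, L., and Zhang, Z. A general analysis framework of lower complexity bounds for finite-sum optimization. *arXiv:1908.08394*.

[Yu et al., 2010] Yu, H.-F., Hsieh, C.-J., Chang, K.-W., and Lin, C.-J. Large linear classification when data cannot fit in memory. *KDD*.

[Zhou and Gu, 2019] Zhou, D. and Gu, Q. Lower bounds for smooth nonconvex finite-sum optimization. *ICML*.

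## Appendix A: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* We follow [Johnson and Zhang, 2013]. Let $\Phi=F+\frac\rho2\|\cdot-y\|^2$, $p=p(y)$ and $\mathcal E(w)=\Phi(w)-\Phi(p)$. In both cases,

$$\frac1N\sum_i\|\nabla f_i(w)-\nabla f_i(p)\|^2\le2V\mathcal E(w).$$

In the general case this follows from $\|w-p\|^2\le2\mathcal E(w)/\rho$. In the convex case it follows from

$$\|\nabla f_i(w)-\nabla f_i(p)\|^2\le2L\big(f_i(w)-f_i(p)-\langle\nabla f_i(p),w-p\rangle\big).$$

Also, $\|\nabla\Phi(w)\|^2\le4V\mathcal E(w)$, because $\Phi$ is $2L$-smooth. So the direction used at step $j$ has mean $\nabla\Phi(w_j)$ and second moment at most $8V\mathcal E(w_j)+4V\mathcal E(w_0)$. Conditionally on the past,

$$\mathbb E\|w_{j+1}-p\|^2\le\|w_j-p\|^2-\tfrac74\eta\,\mathcal E(w_j)+\tfrac18\eta\,\mathcal E(w_0).$$

Summing over $j$ and using the convexity of $\Phi$ gives

$$\mathbb E\,\mathcal E(\tilde w_k)\le\frac47\Big(\frac{64V}{\rho q}+\frac18\Big)\mathbb E\,\mathcal E(\tilde w_{k-1})\le\frac14\,\mathbb E\,\mathcal E(\tilde w_{k-1}).$$

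The lemma follows from $\mathcal E(y)\le\|\nabla F(y)\|^2/(2\rho)$ and $\|\tilde w_m-p\|^2\le2\mathcal E(\tilde w_m)/\rho$. □

*Proof of Lemma 2.* As in [Carmon et al., 2022], we use the fact that acceleration tolerates unbiased proximal errors of constant relative size. Write $x_s=p_s+\nu_s$, where $p_s$ is the exact proximal point, $\nu_s$ is the noise, and $p_0=\nu_0=0$. Define

$$\Psi_s=F(p_s)-F(w^*)+\tfrac\mu2\|z_s-w^*\|^2+\rho\|\nu_s\|^2 .$$

Fix a step, and let $p=p_{s+1}=p(y)$ and $g=\nabla F(p)=\rho(y-p)$. The point $\bar z=(z_s+\tau p+(p-y)/\tau)/(1+\tau)$ minimizes

$$\tfrac\mu2\|z-z_s\|^2+\tau\langle g,z\rangle+\tfrac{\tau\mu}2\|z-p\|^2.$$

Compare the values of this quadratic at $\bar z$ and $w^*$, and use $F(p)-F(w^*)\le\langle g,p-w^*\rangle-\frac\mu2\|p-w^*\|^2$. This gives

$$\begin{aligned}\tau\big(F(p)-F(w^*)\big)+\tfrac{(1+\tau)\mu}2\|\bar z-w^*\|^2&\le\tfrac\mu2\|z_s-w^*\|^2+\tau\langle g,p-\bar z\rangle-\tfrac\mu2\|\bar z-z_s\|^2\\&\le\tfrac\mu2\|z_s-w^*\|^2+\tau\langle g,p-z_s\rangle+\tfrac1{2\rho}\|g\|^2 .\end{aligned}$$

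Add $F(p)-F(p_s)\le\langle g,p-p_s\rangle$. We have $(1+\tau)p-p_s-\tau z_s=\nu_s-(1+\tau)g/\rho$ and $\langle g,\nu_s\rangle\le\|g\|^2/(4\rho)+\rho\|\nu_s\|^2$. Therefore

$$(1+\tau)\Big(F(p)-F(w^*)+\tfrac\mu2\|\bar z-w^*\|^2\Big)\le\Psi_s-\tfrac\rho4\|y-p\|^2 .$$

The difference $z_{s+1}-\bar z$ is the centered vector $\nu_{s+1}$ times a factor of at most $1/\tau$. Since $\|\nabla F(y)\|\le2L\|y-p\|$, we also have $\mathbb E\|\nu_{s+1}\|^2\le\|y-p\|^2/16$. Hence, conditionally on the past,

$$(1+\tau)\,\mathbb E\Psi_{s+1}\le\Psi_s-\tfrac\rho4\|y-p\|^2+3\rho\,\mathbb E\|\nu_{s+1}\|^2\le\Psi_s .$$

The lemma follows from $\Psi_0\le L\|w^*\|^2$. □

## Appendix B: Proof of Lemma 3

**Norms.** For our normalizations, a GOE matrix $Z$ and the square matrix $B$ satisfy

$$\Pr(\|Z\|>2+t)\le2e^{-dt^2/4},\qquad\Pr(\|B\|>2+t)\le e^{-dt^2/2}$$

[Davidson and Szarek, 2001]. Since $\zeta\le\gamma$, the following bounds hold with probability at least $0.99$.

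- In the general case, $\|Z(a)\|\le2+\gamma$ and $\|Z(v_i)\|\le4\sqrt K$ for all $i$. Thus $\|A_i\|\le8\sqrt K=\gamma\kappa$.
- In the convex case, $\|B\|^2\le5$. Since $N/n_0\le8K$, we get $0\preceq A_i\preceq41K\,I=\gamma\kappa I$.

In both cases $\gamma I\preceq A\preceq6I$, and Assumptions 1 and 2 hold.

**Directions.** We build orthonormal vectors $e_1,\dots,e_n$ during the run, starting with $e_1=b$. Whenever a query point leaves the current span, append its normalized orthogonal component. Do the same for the output in the last phase. At the end of each phase, add vectors by a fixed rule so that the phase contributes exactly $Q+2$ of them. Let $P_t$ project onto the vectors of phases $1,\dots,t$.

**Exposure.** When $e_j$ is created, we expose $Z_le_j$ for every $l$. The algorithm still receives only the answers to its own queries. By rotational invariance and induction on $j$, the run can be generated from mutually independent vectors $\omega_{lj}\sim\mathcal N(0,I/d)$ and scalars, as follows. Let $g_{lj}$ be the projection of $\omega_{lj}$ onto $\{e_1,\dots,e_j\}^\perp$.

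In the general case, the compression of $Z_l$ to $\{e_1,\dots,e_{j-1}\}^\perp$ is conditionally a GOE matrix with the original entry variances. Hence

$$Z_le_j=\sum_{k<j}\langle g_{lk},e_j\rangle e_k+\delta_{lj}e_j+g_{lj},\qquad\delta_{lj}\sim\mathcal N(0,2/d).\tag{8}$$

In the convex case, the unexposed part of $B_l$ consists of $d/G-j+1$ independent Gaussian rows in $\{e_1,\dots,e_{j-1}\}^\perp$. Rotate these rows so that only the first has a component along $e_j$. That row becomes $\chi_{lj}e_j+g_{lj}$, where $\chi_{lj}\ge0$ and $d\chi_{lj}^2$ is chi-squared with $d/G-j+1$ degrees of freedom. The remaining rows are again independent Gaussians. Hence

$$Z_le_j=\sum_{k\le j}(\chi_{lk}e_k+g_{lk})\,\langle\chi_{lk}e_k+g_{lk},\,e_j\rangle .\tag{9}$$

**Definitions and (a).** Put $Y_l=\sum_jg_{lj}e_j^\top$ and $Y(v)=\sum_lv_lY_l$. Let $h_t$ be the hidden vector of an admissible set containing all records queried in phase $t$. Define

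$$\Gamma=Y(a),\qquad\Gamma'_t=Y(h_t),\qquad\beta_t=\|h_t\|^2 .$$

Let $\Pi=I$ in the general case and $\Pi=\sum_lY_lY_l^\top$ in the convex case. Part (a) holds by construction, because $g_{lj}\perp e_k$ for $k\le j$.

**Proof of (b).** Let $H$ be the matrix whose $Gn$ columns are the $g_{lj}$. Each entry of $H^\top H-I$ has second moment at most $3/d$. By Markov's inequality for the squared Frobenius norm, $\|H^\top H-I\|\le\zeta$ with probability at least $0.99$.

On this event, $Y(v)^\top Y(v')\approx\langle v,v'\rangle P$ simultaneously for all $v,v'$ of norm at most one. Together with (2), this gives the first three relations. In the convex case, $\Pi=HH^\top$ and $\Gamma=HU$ for a matrix $U$ of norm at most one. So $\|\Pi\|\le2$ and $\Pi\Gamma=H(H^\top H)U\approx\Gamma$.

**Proof of (d).** In the general case, (8) gives

$$Z(a)P=\Gamma+\Gamma^\top P+\sum_j\Big(\sum_la_l\delta_{lj}\Big)e_je_j^\top .$$

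The last term has norm at most $\zeta$ with probability at least $0.99$.

In the convex case, (9) gives $Z_lP=(X_l+Y_l)(X_l+Y_l)^\top P$, where $X_l=\sum_j\chi_{lj}e_je_j^\top$. We have

$$\mathbb E(\chi_{lj}-G^{-1/2})^2\le G\,\mathbb E(\chi_{lj}^2-1/G)^2\le3/d .$$

Thus $\sum_l\|X_l-G^{-1/2}P\|\le\zeta$ with probability at least $0.99$. Expanding and summing over $l$ gives $\sum_lZ_lP\approx(I+\Pi-\Gamma-\Gamma^\top)P$. This proves (d) in both cases.

**Proof of (c).** Fix a phase $t$ and an admissible set with hidden vector $h$. Consider the modified run that ends phase $t$, and pads its directions, just before the first query outside this set.

The answers in that phase do not involve the vectors $\omega_j(h)=\sum_lh_l\omega_{lj}$ with $j$ in phase $t$:

- In the general case, (8) shows that they depend on the new $\omega_{lj}$ only through combinations with coefficient vectors $v_i\perp h$. These combinations are independent of $\omega_j(h)$.
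- In the convex case, (9) shows that they depend only on blocks outside the support of $h$.

The vectors $\omega_j(h)$ of phase $t$ are therefore independent of all directions of the modified phase. So the sum of $\langle\omega_j(h),e_k\rangle^2$ over $j,k$ in that phase is $\|h\|^2/d$ times a chi-squared variable with $(Q+2)^2$ degrees of freedom.

Take a union bound over the $T$ phases and the at most $2^N$ admissible sets. With probability at least $0.99$, all these sums are $\mathcal O((Q^2+N+T)/d)$, which is at most $\zeta^2$. For the set that defines $h_t$, the modified phase coincides with the true one. Since $\langle g_{lj},e_k\rangle$ equals $\langle\omega_{lj},e_k\rangle$ for $k>j$ and vanishes otherwise, the Frobenius norm of $P_t\Gamma'_t(P_t-P_{t-1})$ is at most $\zeta$.

The failure probabilities sum to less than $0.1$. □
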